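\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Es}{\mathcal{E}^\star}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Restarted Client Sampling: The Price of Causality in Heterogeneous
Federated Learning Is $\Theta(\log\log(M/K))$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), client sampling can cancel the bias caused by unequal
computation and unreliable links. The \texttt{FedACS} scheme of Weng, Ren, Xiao and
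Skoglund does so in every round. It converges at rate $\mathcal{O}(1/\sqrt R)$ over $R$
rounds, with a constant set by the worst round. In this paper, we determine how fast
non-convex FL can converge when computation and link reliability vary arbitrarily and $K$
of $M$ clients are selected per round. We assume only bounded gradient variance and a
smooth global objective. Firstly, for every sequence of system conditions that permits a
small error, we give the minimax error of algorithms that know the whole sequence, up to a
universal constant. Secondly, we prove that any algorithm that does not know the future
loses a factor $\Omega(\log\log(M/K))$ on some sequence. Thirdly, we propose
\underline{\textbf{Fed}}erated \underline{\textbf{R}}estarted \underline{\textbf{C}}lient
\underline{\textbf{S}}ampling (\texttt{FedRCS}), which uses only past and current
conditions and loses at most a factor $\mathcal{O}(\log\log(M/K))$ on every such sequence.
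Up to a universal constant, its leading term is never larger than that of \texttt{FedACS},
and it can be smaller by an unbounded factor. The lower bounds hold for all randomized
algorithms and all local solvers.
\end{abstract}

\section{Introduction}
\subsection{Backgrounds}
In federated learning (FL), a parameter server (PS) trains a model on data that remain with
the clients. The clients differ in \textit{i)} their \textit{data} and \textit{ii)} their
\textit{system conditions}, namely how many gradients they compute in a round and how often
their uploads arrive. Plain averaging then favors fast and well-connected clients, and
optimizes the wrong objective \cite{fednova,fedacs}.

Weng et al.\ \cite{fedacs} remove this inconsistency by sampling. Suppose that client $m$
has weight $\omega_m$, and that in round $r$ it runs $T_m^{(r)}$ steps of stochastic
gradient descent (SGD) and loses its upload with probability $q_m^{(r)}$. Their scheme,
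\texttt{FedACS}, draws it with probability $p_m^{(r)}\propto\omega_m/v_m^{(r)}$, where
$v_m^{(r)}=(1-q_m^{(r)})T_m^{(r)}$. For $L$-smooth local objectives, gradient variance
$\sigma^2$, $(\beta,\kappa)$-bounded dissimilarity, initial gap $\Delta$ and a small
learning rate $\eta$, their main result \cite[Theorem 4]{fedacs} bounds the expected
squared gradient norm at a random iterate by
\begin{align}
\frac{4B\Delta}{R\eta}+\eta\bar C\frac{\kappa^2}{\beta^2}+2\eta L\bar D\sigma^2,
\qquad B=\max_r\sum_{m=1}^M\frac{\omega_m}{v_m^{(r)}}.
\label{eq:source}
\end{align}
Here $\bar C>0$ and $\bar D\ge\frac1R\sum_r\max_mT_m^{(r)}\ge1$ depend on the system
conditions. For every $\eta$, \eqref{eq:source} is at least
$\sqrt{32B\bar DL\Delta\sigma^2/R}$, and it is infinite if one client is disconnected in
one round. This raises two questions. What is the best rate on a given sequence of system
conditions? How close can the PS come to it without knowing the future?

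\subsection{Related Works}
\subsubsection{System Heterogeneity}
\texttt{FedNova} \cite{fednova} normalizes unequal local work. \texttt{FedAU} \cite{fedau},
\texttt{FedAWE} \cite{fedawe} and \texttt{FOCUS} \cite{focus} correct for unequal
participation. \texttt{FedSUM} \cite{fedsum} handles arbitrary participation sequences
without a dissimilarity bound, with rates in terms of the maximum and average delays.

These works take participation as given, and so do not ask which clients the PS should
select.

\subsubsection{Complexity Lower Bounds}
For a single oracle, the rate $\sqrt{L\Delta\sigma^2/R}$ is optimal \cite{arjevani}. The
proof builds on the chain functions of \cite{carmon}. Chen et al.\ \cite{dnss} find the
optimal sample complexity for fixed but unequal variances. The result closest to our
benchmark is due to Tyurin \cite[Theorems 6.1, 6.2 and 6.4]{tyurin}. He shows that
\texttt{Malenia SGD} \cite{malenia} is optimal among zero-respecting algorithms under
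arbitrary computation dynamics, for the function class used here. Peng et al.\ \cite{peng}
obtain tight finite-sum bounds by spreading each hidden direction over all components.

In the dynamic model of \cite{tyurin} all workers compute at once. The clients do not
compete for selection, and the question of causality does not arise.

\subsubsection{Client Sampling Strategies}
\texttt{F3AST} \cite{f3ast} selects clients along the gradient of a variance function, as
in gradient scheduling \cite{stolyar}. It asymptotically minimizes that function when
availability follows an irreducible Markov chain. Without such a model, minimizing the
variance of one gradient estimate is an online allocation problem with harmonic-mean
welfare. Competitive ratios for that problem are polynomial in the number of agents
\cite{barman}.

To our knowledge, the optimal competitive ratio for an entire training run has not been
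determined.

\subsection{Our Contributions}
We answer both questions above. Throughout,
\begin{align}
\lambda=\left\lceil\log_2\log_2(4M/K)\right\rceil\ge1,
\end{align}
and $c,C$ denote positive universal constants whose values may change.
\begin{itemize}
\item \textit{Minimax Rate on Every Sequence:} An explicit quantity $\Es$ gives the minimax
error up to a universal constant, once it is below a threshold of order $1/\log R$
(Theorem~\ref{th:minimax}). The lower bound rests on a single distribution of instances that
is hard for every sampler and every sequence (Lemma~\ref{le:hard}).

\item \textit{Price of Causality:} Every causal algorithm has error at least $c\lambda\Es$
on some sequence (Theorem~\ref{th:lower}). This remains true with perfect links and a
lookahead of order $\sqrt R$ rounds.

\item \textit{Optimal Causal Sampler:} \texttt{FedRCS} has error at most $C\lambda\Es$
whenever $\Es$ is below that threshold (Theorem~\ref{th:upper}). It also improves
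\eqref{eq:source} to $C\sqrt{BL\Delta\sigma^2/R}+\mathcal{O}(\log R/R)$. It needs no
dissimilarity bound, no smoothness of the local objectives, and only approximate link
statistics.
\end{itemize}
Two qualifications apply. Optimality refers to the class in which $L$ is the smoothness
constant of the global objective (Remark~\ref{re:class}). Also, for $K>1$ the PS in
\texttt{FedRCS} must tell the uploads apart, which \texttt{FedACS} does not require
(Remark~\ref{re:knowledge}).

\section{System Model}
There are $M\ge2$ clients with weights $\omega_m>0$ that sum to one. Starting from
$\X_0=\boldsymbol0$, they seek a stationary point of
\begin{align}
F(\X)=\sum_{m=1}^M\omega_mF_m(\X),\qquad\X\in\mathbb{R}^d.
\end{align}
An \textit{environment} is any deterministic sequence
$e=(T_m^{(r)},q_m^{(r)})_{m\in[M],r\in[R]}$ with integers $0\le T_m^{(r)}\le T_{\max}$ and
$q_m^{(r)}\in[0,1]$. As above, $v_m^{(r)}=(1-q_m^{(r)})T_m^{(r)}$.

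\subsubsection*{Client Sampling}
In round $r$, the PS selects a set $\mathcal{S}_r$ of at most $K\le M$ clients and sends
each an arbitrary message. Its choices may be random and may depend on all it has received.
Sampling with replacement is included, since multiplicities only affect aggregation.

\subsubsection*{Generalized Local Update}
A selected client $m$ makes at most $T_m^{(r)}$ calls to its stochastic gradient oracle, at
adaptively chosen points and with a fresh sample for each call. It then uploads an arbitrary
message. As in \cite{fedacs}, clients keep no state between rounds.

\subsubsection*{Unreliable Communication}
The upload arrives if and only if $Z_m^r=1$. The variables
$Z_m^r\sim\mathrm{Ber}(1-q_m^{(r)})$ are independent of one another, of the gradient
samples, and of all choices made up to and including $\mathcal{S}_r$. For an interval $I$ of
rounds, the work delivered by client $m$ is
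\begin{align}
n_m(I)=\sum_{r\in I}T_m^{(r)}Z_m^r\,\mathbf 1\{m\in\mathcal{S}_r\}.
\end{align}
We call the collection of these counts the \textit{record} of the run.

\subsubsection*{Causal and Clairvoyant Algorithms}
After round $R$, the PS outputs a point $\hat\X$. Every algorithm knows
$M,K,R,T_{\max},\boldsymbol\omega,d$ and the constants $L,\Delta,\sigma>0$. A
\textit{clairvoyant} algorithm also knows all of $e$ in advance, but not the $Z_m^r$. A
\textit{causal} algorithm learns $(T_m^{(r)},q_m^{(r)})_m$ only at the start of round $r$.
The sampling rule of \texttt{FedACS} is causal.

\section{Phenomenon of Interest}
Write $\alpha_m=\sigma^2\omega_m^2$ and $\alpha=\min_m\alpha_m$. If the PS holds $n_m$
stochastic gradients of client $m$ at a common point, then the $\boldsymbol\omega$-weighted
sum of the client averages is unbiased, with variance at most $\sum_m\alpha_m/n_m$. Two
examples show how timing affects this quantity.

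\begin{example}[Consistency in Every Round Is Wasteful]\label{ex:1}
Take two clients with equal weights and perfect links, and $K=1$. Client 1 computes $\tau$
gradients in odd rounds and one in even rounds, and client 2 does the opposite. Then
$B\ge1/2$, so \eqref{eq:source} is at least $4\sqrt{L\Delta\sigma^2/R}$ for every $\tau$.
Always selecting the faster client is biased in each round. Over two rounds, however, it
gives an unbiased estimate with variance $\sigma^2/(2\tau)$. Theorem~\ref{th:upper} with
$N=\lfloor R/2\rfloor$ turns this into a leading term $C\sqrt{L\Delta\sigma^2/(\tau R)}$.
\end{example}

\begin{example}[One Gradient Estimate Is Costly Without Foresight]\label{ex:2}
Take equal weights, perfect links and $K=1$. For $W$ rounds every client has $T_m^{(r)}=1$,
where $M-1$ divides $W$. For the next $W$ rounds one client is absent and the others have
$T_m^{(r)}=M^2$. A clairvoyant PS spends the first period on the client that will leave, and
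reaches variance at most $2\alpha/W$. A causal PS gives some client at most $W/M$ of the
first rounds in expectation. If that client leaves, the expectation of
$\sum_m\alpha_m/n_m$ is at least $M\alpha/W$.
\end{example}

A good sampler must therefore balance the clients across rounds, and for a single estimate
a causal sampler can lose a factor $M/2$ in doing so. We show that over a whole training
run the loss is only doubly logarithmic.

\section{Minimax Analysis for General Heterogeneous FL}
\subsection{Joint Effect of Communication and Computation}
The possible vectors of selection probabilities in one round form the polytope
$\mathcal{P}=\{\boldsymbol\pi\in[0,1]^M:\sum_m\pi_m\le K\}$, whose vertices are indicator
vectors of sets. For an interval $I$, define the best planned variance and the realized
variance by
\begin{align}
V(I)=\min_{\boldsymbol\pi^{(r)}\in\mathcal{P},\ r\in I}\ \sum_{m=1}^M
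\frac{\alpha_m}{\sum_{r\in I}\pi_m^{(r)}v_m^{(r)}},\qquad
\hat V(I)=\sum_{m=1}^M\frac{\alpha_m}{n_m(I)},
\end{align}
with $1/0=\infty$. Our benchmark balances the number of gradient steps against their
variance:
\begin{align}
V_N=\min_{\substack{I_1,\dots,I_N\subseteq[R]\\ \text{disjoint intervals}}}\ \max_tV(I_t),
\qquad
\Es(e)=\min_{N\in[R]}\max\left\{\frac{L\Delta}{N},\,V_N\right\}.
\label{eq:bench}
\end{align}
Let $\hat N(\varepsilon)$ be the largest number of disjoint intervals with
$\hat V(I)\le\varepsilon$. Finally, put
\begin{align}
b=T_{\max}\ln(8MR^3),\qquad\delta=\min\left\{L\Delta,\ \frac{K\alpha}{4Mb}\right\}.
\label{eq:delta}
\end{align}
Our optimality results assume $\Es(e)\le\delta$. This holds for large $R$ whenever the other
parameters are fixed and $\Es=o(1/\log R)$.

\subsection{Non-Convex Minimax Rate with Arbitrary Local Solver}
We use two assumptions. Both follow from Assumptions 1 and 2 of \cite{fedacs}.

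\begin{assumption}[Unbiased Gradient and Bounded Variance]\label{as:1}
Each $F_m$ is differentiable. Its oracle returns $\nabla F_m(x\vert\xi)$, which has mean
$\nabla F_m(x)$ and satisfies $\E\norm{\nabla F_m(x\vert\xi)-\nabla F_m(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Global Smoothness]\label{as:2}
$\nabla F$ is $L$-Lipschitz, and $F(\X_0)-\inf F\le\Delta$.
\end{assumption}

For an algorithm $\mathcal A$, let $\err(\mathcal A,e)$ be the supremum of
$\E\norm{\nabla F(\hat\X)}^2$ over all dimensions and all instances that satisfy these
assumptions. Let $\err^\star(e)$ be its infimum over clairvoyant algorithms.
Assumption~\ref{as:2} implies $\norm{\nabla F(\X_0)}^2\le2L\Delta$.

Our algorithms are built from \textit{epochs}, as in \cite{malenia}. During an epoch the PS
keeps its model $\X$ fixed, and each selected client uploads the sum of $T_m^{(r)}$
stochastic gradients at $\X$. At the end of the epoch the PS sets
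\begin{align}
\X\leftarrow\X-\frac1L\sum_{m=1}^M\omega_m\bar{\boldsymbol g}_m,
\label{eq:step}
\end{align}
where $\bar{\boldsymbol g}_m$ is the average of the gradients received from client $m$, or
$\boldsymbol 0$ if there are none. The first two lemmas are standard.

\begin{lemma}[Descent over Epochs]\label{le:descent}
Let the record be independent of the gradient samples, and run \eqref{eq:step} from $\X_0$
on fixed disjoint intervals $I_1,\dots,I_N$. Conditionally on any record with
$\max_t\hat V(I_t)\le\varepsilon$, the iterates satisfy
$\frac1N\sum_{t=0}^{N-1}\E\norm{\nabla F(\X_t)}^2\le2L\Delta/N+\varepsilon$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:descent}.\end{proof}

\begin{lemma}[Planned and Delivered Work]\label{le:conc}
For any algorithm, let $\pi_m^{(r)}$ be the probability that $m\in\mathcal{S}_r$ given the
past, and let $\bar n_m(I)=\sum_{r\in I}\pi_m^{(r)}v_m^{(r)}$. With probability at least
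$1-1/(4R)$, for all $m$ and all intervals $I$,
\begin{align}
\tfrac12\bar n_m(I)-b\le n_m(I)\le2\bar n_m(I)+b.
\label{eq:conc}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:conc}.\end{proof}

The next lemma is a converse to Lemma~\ref{le:descent}. Whatever an algorithm computes, its
record must contain many epochs of small variance.

\begin{lemma}[One Hard Distribution for All Samplers]\label{le:hard}
There is a universal $c_0>0$ with the following property. For each
$\varepsilon\in(0,L\Delta]$ there is a random instance, whose law depends only on
$\varepsilon$ and $(M,K,R,T_{\max},\boldsymbol\omega,L,\Delta,\sigma)$, such that for every
environment and every algorithm, with probability at least $3/4$, the instance satisfies
Assumptions~\ref{as:1}--\ref{as:2} and
\begin{align}
\hat N(\varepsilon)\ge L\Delta/\varepsilon\qquad\text{or}\qquad
\norm{\nabla F(\hat\X)}^2\ge c_0\varepsilon.
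\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:hard}.\end{proof}

The instance is a chain \cite{carmon,arjevani}, with a radial map on each block and smooth
gates as in \cite{peng}. The new ingredient is to split each hidden direction into
negatively correlated Gaussian shares, one per client. The posterior variance of their sum is
then governed by $\sum_m\alpha_m/n_m$, however the counts $n_m$ were chosen. Since the
instance does not depend on the environment, its gradients reveal nothing about future
conditions. Section~\ref{se:price} relies on this.

\begin{theorem}[Minimax Error of Clairvoyant Algorithms]\label{th:minimax}
For every environment with $\Es(e)\le\delta$,
\begin{align}
c\,\Es(e)\le\err^\star(e)\le7\,\Es(e).
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:minimax}.\end{proof}

For $K=M$ and perfect links, this is the rate of \cite{tyurin}, now proved for all randomized
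algorithms.

\begin{remark}[Relation to the Assumptions of \texttt{FedACS}]\label{re:class}
In the hard instances, each $F_m$ is bounded below, is $CL/\omega_m$-smooth, and has
$\norm{\nabla F_m}^2\le CL\Delta/\omega_m^2$. They therefore satisfy all three assumptions of
\cite{fedacs}, with constants independent of $R$. If every $F_m$ is required to be smooth with
the same constant $L$ as $F$, our upper bounds remain valid, but we do not claim that they are
optimal for that smaller class.
\end{remark}

\section{The Price of Causality}\label{se:price}
Repeating Example~\ref{ex:2} does not by itself give a lower bound, because the PS can prolong
an epoch and favor the clients it has missed. To keep the PS behind for $k$ consecutive
intervals, we reveal nested sets $A_0\supseteq\dots\supseteq A_k$ of scarce clients one at a
time. This resembles the triangular instance for online matching \cite{kvv}. Here the variance
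contributed by a set is quadratic in its size, so each set must have roughly the square root
of the size of the preceding one, in units of $K$. There is room for about $\log\log(M/K)$
sets.

\begin{theorem}[Lower Bound for Causal Algorithms]\label{th:lower}
For all $M,K,\boldsymbol\omega,L,\Delta,\sigma$, there are a value $T_{\max}$ and arbitrarily
large $R$ for which the following holds. For every causal algorithm $\mathcal A$ there is an
environment with $q_m^{(r)}=0$, $1\le T_m^{(r)}\le T_{\max}$ and $\Es(e)\le\delta$ such that
\begin{align}
\err(\mathcal A,e)\ge c\,\lambda\,\Es(e).
\end{align}
For some $W=\Theta(\sqrt R)$, with constants depending on the fixed parameters, this holds
even if $\mathcal A$ always knows the next $W$ rounds of $e$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

These environments have $B\le1$, so they lie within the scope of \eqref{eq:source}.

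\section{\texttt{FedRCS}: Restarted Sampling for Optimal Causal Learning}
\subsection{Proposed Method}
\texttt{FedRCS} runs in phases $j=0,1,2,\dots$ until the $R$ rounds are used. Phase $j$
restarts from $\X_0$ and consists of $2^j$ epochs with target variance
$\varepsilon_j=\min\{\delta,L\Delta2^{-j}\}$. At the start of each epoch, the PS resets the
planned work $x_m$ of every client to zero. In round $r$ it acts as follows.
\begin{enumerate}
\item Let $\mathcal G_r$ consist of $K$ clients with the largest indices
$\alpha_mv_m^{(r)}/x_m^2$. The index is $+\infty$ if $x_m=0$, and ties are broken by a fixed
rule.
\item With probability $1/2$ select $\mathcal S_r=\mathcal G_r$. Otherwise select a uniformly
random set of $K$ clients.
\item Add $\pi_m^{(r)}v_m^{(r)}$ to each $x_m$, where
$\pi_m^{(r)}=\frac12\mathbf 1\{m\in\mathcal G_r\}+\frac{K}{2M}$.
\item If $\Phi:=\sum_m\alpha_m/x_m\le\varepsilon_j$, end the epoch and apply \eqref{eq:step}.
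\end{enumerate}
The output is drawn uniformly from the $2^j$ models broadcast in the last completed phase $j$.
If no phase was completed, or if some epoch $I$ of that phase has $\hat V(I)>4\varepsilon_j$,
the output is $\X_0$.

The estimator and the form of the stopping rule come from \texttt{Malenia SGD} \cite{malenia}.
The index is that of \texttt{F3AST} \cite{f3ast}, weighted by $v_m^{(r)}$ and computed from
counts that restart in every epoch. Note that the sets $\mathcal G_r$ and the epoch boundaries
are determined by the environment alone.

\subsection{Convergence Analysis}
The analysis rests on one observation. Each time a clairvoyant PS could have reached variance
$\varepsilon$ from scratch, the ratio $\Phi/(3\varepsilon)$ falls at least to its square root.

\begin{lemma}[Square-Root Contraction]\label{le:root}
Let $\varepsilon\le\delta$ and $k\ge1$. If an epoch of \texttt{FedRCS} contains $\lambda+k$
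disjoint intervals with $V(I)\le\varepsilon$, then $\Phi\le6\varepsilon/k$ at the end of the
last of them.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:root}.\end{proof}

\begin{theorem}[Convergence of \texttt{FedRCS}]\label{th:upper}
Under Assumptions~\ref{as:1}--\ref{as:2}, in every environment,
\begin{align}
\E\norm{\nabla F(\hat\X)}^2\le C\min_{N\in[R]}\left\{\sqrt{\frac{L\Delta V_N}{N}}
+\lambda\frac{L\Delta}{N}\left(1+\frac{V_N}{\delta}\right)\right\}.
\label{eq:main}
\end{align}
In particular, if $\Es(e)\le\delta$, then $\err(\texttt{FedRCS},e)\le C\lambda\,\Es(e)$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:upper}.\end{proof}

Theorems~\ref{th:minimax}--\ref{th:upper} together determine the competitive ratio.

\begin{corollary}[Optimal Competitive Ratio]
The ratio
\begin{align}
\inf_{\mathcal A\ \mathrm{causal}}\ \sup_{e:\ \Es(e)\le\delta}\
\frac{\err(\mathcal A,e)}{\err^\star(e)}
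\end{align}
is at most $C\lambda$ for all parameters, and \texttt{FedRCS} attains this bound. It is at
least $c\lambda$ for the values of $T_{\max}$ and $R$ in Theorem~\ref{th:lower}.
\end{corollary}

\begin{corollary}[Comparison with \texttt{FedACS}]\label{co:source}
If $B<\infty$, then \texttt{FedRCS} satisfies
\begin{align}
\E\norm{\nabla F(\hat\X)}^2\le C\sqrt{\frac{BL\Delta\sigma^2}{R}}
+C\lambda\frac{L\Delta}{R}\left(1+\frac{B\sigma^2}{\delta}\right).
\label{eq:compare}
\end{align}
If the \texttt{FedACS} probabilities satisfy $p_m^{(r)}\le1/K$ for all $m$ and $r$, then $B$
can be replaced by $B/K$.
\end{corollary}
\begin{proof}
Choosing $\boldsymbol\pi^{(r)}=\boldsymbol p^{(r)}$ gives
$V(\{r\})\le\sigma^2\sum_m\omega_m/v_m^{(r)}$, so $V_R\le B\sigma^2$. In the second case choose
$\boldsymbol\pi^{(r)}=K\boldsymbol p^{(r)}$. Now take $N=R$ in \eqref{eq:main}.
\end{proof}

With the other parameters fixed, the last term of \eqref{eq:compare} is $\mathcal{O}(\log R/R)$.
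Hence $\bar D$, $\beta$ and $\kappa$ disappear from \eqref{eq:source}, and $\lambda$ does not
enter the leading term. Other choices of $N$ can gain a further unbounded factor, as in
Example~\ref{ex:1}, and can give convergence when $B=\infty$.

\begin{remark}[Information Needed by the PS]\label{re:knowledge}
The effect of imperfect link statistics is left open in \cite{fedacs}. Suppose that
\texttt{FedRCS} is run with fixed estimates that satisfy
$v_m^{(r)}/\varrho\le\hat v_m^{(r)}\le v_m^{(r)}$. Then \eqref{eq:main} holds with $\varrho V_N$
in place of $V_N$, so estimation errors cause no error floor. Indeed,
Appendices~\ref{ap:root} and~\ref{ap:upper} apply to $\hat v$, and use the true statistics only
through $\bar n_m(I)\ge x_m$.

Unlike \texttt{FedACS}, \texttt{FedRCS} needs to know the sender of each upload. If one client
is selected per round, this only requires noticing whether a packet arrived. The bound
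\eqref{eq:compare} already holds in that case, while \eqref{eq:source} does not improve with
$K$.
\end{remark}

\section{Conclusion}
We determined the minimax error of non-convex FL, in the small-error regime, for every sequence
of computation and communication conditions. We also showed that not knowing the future costs a
factor $\Theta(\log\log(M/K))$ in the worst case, and that \texttt{FedRCS} attains this factor.
Its guarantee improves that of \texttt{FedACS} under weaker assumptions on the objectives. The
exact competitive ratio remains open when the PS sees only the sum of several uploads, and when
all local objectives share the smoothness constant of the global one.

\appendices

\section{Proof of Lemma~\ref{le:descent}}\label{ap:descent}
Let $\boldsymbol G_t$ be the weighted sum in \eqref{eq:step} at $\X_t$. Given the record and
$\X_t$, the delivered gradients are independent and unbiased, so
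$\E\norm{\boldsymbol G_t-\nabla F(\X_t)}^2\le\varepsilon$. By smoothness,
\begin{align}
F(\X_{t+1})&\le F(\X_t)-\frac1L\ip{\nabla F(\X_t)}{\boldsymbol G_t}
+\frac1{2L}\norm{\boldsymbol G_t}^2\notag\\
&=F(\X_t)-\frac1{2L}\norm{\nabla F(\X_t)}^2+\frac1{2L}\norm{\boldsymbol G_t-\nabla F(\X_t)}^2.
\end{align}
Take expectations and sum over $t$.

\section{Proof of Lemma~\ref{le:conc}}\label{ap:conc}
The variable $n_m(\{r\})/T_{\max}$ lies in $[0,1]$ and has conditional mean
$\pi_m^{(r)}v_m^{(r)}/T_{\max}$. On $[0,1]$ we have $\exp(y)\le1+2y$ and $\exp(-y)\le1-y/2$.
Conditioning round by round gives
\begin{align}
\E\exp\left(\frac{n_m(I)-2\bar n_m(I)}{T_{\max}}\right)\le1,\qquad
\E\exp\left(\frac{\bar n_m(I)/2-n_m(I)}{T_{\max}}\right)\le1.
\end{align}
By Markov's inequality, each inequality in \eqref{eq:conc} fails with probability at most
$1/(8MR^3)$. There are at most $2MR^2$ of them.

\section{Proof of Lemma~\ref{le:hard}}\label{ap:hard}
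\noindent\textbf{Construction.}
Let $H=3\lceil L\Delta/\varepsilon\rceil\le6L\Delta/\varepsilon$ and $Q=RKT_{\max}$. Let $d_0$
be a large integer, chosen below. We draw shares $\mu_{m,i}\in\mathbb{R}^{d_0}$ for $m\in[M]$
and $i\in[H]$. Independently for each $i$ and each coordinate, the $M$ values of that coordinate
have law $\mathcal N(0,\Sigma/d_0)$, where
\begin{align}
\Sigma^{-1}=\tfrac1{400}\mathbf I+\mathbf 1\mathbf 1^\top.
\end{align}
Put $u_i=\sum_m\mu_{m,i}$. For a positive diagonal matrix $\Lambda$, the Sherman--Morrison
formula gives
\begin{align}
\mathbf 1^\top(\Lambda+\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1=\frac{S}{1+S},
\qquad S=\tr\Lambda^{-1}.
\label{eq:sm}
\end{align}
Thus $\E\norm{u_i}^2=400M/(1+400M)\in[0.99,1]$. Also $\E\norm{\mu_{m,i}}^2\le400$. Call the draw
\textit{regular} if $0.9\le\norm{u_i}^2\le1.1$ and $\norm{\mu_{m,i}}^2\le800$ for all $m,i$. The
probability of a regular draw tends to one as $d_0\to\infty$.

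Fix a smooth nondecreasing $\psi:\mathbb{R}\to[0,1]$ that equals $0$ on $(-\infty,1/8]$ and $1$
on $[1/4,\infty)$. Let $\rho(w)=w/\sqrt{1+\norm w^2}$. Its Jacobian is
\begin{align}
J(w)=\sqrt{1-\norm{\rho(w)}^2}\,\left(\mathbf I-\rho(w)\rho(w)^\top\right),
\qquad0\preceq J(w)\preceq\mathbf I,
\end{align}
and its second derivative along any unit vector has norm at most $6$. For
$y=(y_1,\dots,y_H)\in(\mathbb{R}^{d_0})^H$, set $z_0=1$ and $z_i=\ip{u_i}{\rho(y_i)}$. Define
\begin{align}
f_m(y)&=\sum_{i=1}^H\left[\sqrt{1+\norm{y_i}^2}
-\psi(z_{i-1})\left(2+\frac{\ip{\mu_{m,i}}{\rho(y_i)}}{\omega_m}\right)\right],
\label{eq:fm}\\
f(y)&=\sum_{m=1}^M\omega_mf_m(y)
=\sum_{i=1}^H\left[\sqrt{1+\norm{y_i}^2}-\psi(z_{i-1})(2+z_i)\right].
\end{align}
The oracle of $f_m$ returns $\nabla f_m(y)$, with fresh noise
$\mathcal N(0,\bar\sigma^2\mathbf I/d_0)$ added to the single block
$\iota(y)=\max\{i\in[H]:z_{i-1}>1/8\}$. It is unbiased and has variance $\bar\sigma^2$.

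\noindent\textbf{Scaling.}
Suppose the draw is regular. Each summand of $f$ involves at most two adjacent blocks, and its
gradient and Hessian are bounded by universal constants. Hence $\nabla f$ is $\ell$-Lipschitz
for a universal $\ell\ge1$. Moreover $f(0)\le H$ and $f\ge-3H$. Set
\begin{align}
g^2=\frac{\varepsilon}{400\ell},\qquad\bar\sigma=\frac\sigma g,\qquad
F_m(\X)=\frac{\ell g^2}{L}f_m\!\left(\frac{L\X}{\ell g}\right),
\end{align}
and multiply the oracle answers by $g$. Then the variance is $\sigma^2$, $F$ is $L$-smooth, and
the initial gap is at most $4H\ell g^2/L\le\Delta$. So Assumptions~\ref{as:1}--\ref{as:2} hold.
The same derivative bounds hold for the summands of $f_m$ with an extra factor $C/\omega_m$,
which gives the claims in Remark~\ref{re:class}.

\noindent\textbf{The gradient is large before the end of the chain.}
For a regular draw, we claim that
\begin{align}
z_H<1/4\quad\Longrightarrow\quad\norm{\nabla f(y)}\ge1/8.
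\label{eq:large}
\end{align}
Let $i$ be the first index with $z_i<1/4$, and abbreviate $u=u_i$, $z=z_i$ and $\rho=\rho(y_i)$.
Since $\psi(z_{i-1})=1$, block $i$ of $\nabla f(y)$ is
\begin{align}
G=\rho-\theta(u-z\rho),\qquad
\theta=\left(1+\psi'(z_i)(2+z_{i+1})\right)\sqrt{1-\norm\rho^2}\ge\sqrt{1-\norm\rho^2},
\end{align}
where the term with $\psi'$ is absent if $i=H$. Therefore
\begin{align}
\ip Gu=z-\theta(\norm u^2-z^2),\qquad\ip G\rho=\norm\rho^2-\theta z(1-\norm\rho^2).
\end{align}
If $\theta\ge2/3$ and $|z|\le\norm u/2$, then $\ip Gu\le1/4-\norm u^2/2\le-1/5$, so
$\norm G\ge1/8$. This case includes all points with $\norm\rho\le1/2$. In the remaining case
$\norm\rho>1/2$, and either $\theta<2/3$ or $z<0$. Then $\theta z\le1/6$, and
$\norm G\ge\ip G\rho\ge\frac14-\frac16\cdot\frac34=\frac18$. This proves \eqref{eq:large}.

\noindent\textbf{A truncated run.}
Clients keep no state, so the calls of a client whose upload fails have no effect. We draw the
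link outcomes as soon as $\mathcal S_r$ is chosen, and omit those calls. Order the remaining
calls by round, then by client index, then by local order. There are at most $Q$ of them.

We run the algorithm against a modified oracle that passes through stages $i=1,\dots,H$. In
stage $i$ it answers as above, except that $\psi(z_j)$ is replaced by zero for all $j\ge i$,
and the maximum defining $\iota(y)$ is taken over $[i]$. Let $k_m$ be the number of calls of
client $m$ so far in the current stage. The stage ends after the first call at which
\begin{align}
S:=\sum_{m=1}^M\left(\frac1{400}+\frac{k_m}{\omega_m^2\bar\sigma^2}\right)^{-1}<200.
\label{eq:S}
\end{align}
So $S\ge200$ whenever a query is chosen. We stop this run if stage $H$ ends. If $|z_j|<1/8$ for
all $j\ge i$ at a query in stage $i$, then the true and the modified oracle give the same answer
when they use the same noise.

A modified answer to client $m$ in stage $i$ can be generated from the shares of earlier stages,
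from independent noise, and from the two observations
\begin{align}
\mu_{m,i}+\zeta\quad\text{with}\quad
\zeta\sim\mathcal N(0,\omega_m^2\bar\sigma^2\mathbf I/d_0),
\qquad\text{and}\qquad\ip{\mu_{m,i}}{\rho(y_i)}.
\label{eq:obs}
\end{align}
To see this, note first that the answer does not involve $\mu_{m,i}$ if $z_{i-1}\le1/8$.
Otherwise the noise is in block $i$. By \eqref{eq:fm}, block $i-1$ involves $\mu_{m,i}$ only
through the scalar in \eqref{eq:obs}. With $\Gamma=\psi(z_{i-1})J(y_i)$, block $i$ can be
generated as
\begin{align}
\rho(y_i)-\frac{1}{\omega_m}\Gamma(\mu_{m,i}+\zeta)+\zeta',\qquad
\zeta'\sim\mathcal N\left(0,\bar\sigma^2(\mathbf I-\Gamma^2)/d_0\right),
\end{align}
because $\zeta'-\Gamma\zeta/\omega_m$ has the required law. No other block involves the shares
of stage $i$ or of later stages.

\noindent\textbf{The current direction stays hidden.}
Consider a query $y$ of the truncated run in stage $i$, and treat the output as one more query.
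Condition on the whole history, including the shares of earlier stages and the observations
\eqref{eq:obs} of all earlier calls. The query is then fixed, and the shares of later stages have
their prior law.

Each observation \eqref{eq:obs} is a linear function of the shares plus independent Gaussian
noise (possibly zero), and the function is determined by the preceding history. By induction,
the shares of stage $i$ are conditionally Gaussian. Their covariance is the one obtained by
conditioning on the same linear observations as if they had been fixed in advance. Write
$u_i=\hat u+w$, where $\hat u$ is the conditional mean and $w\sim\mathcal N(0,P)$.

By \eqref{eq:sm}, the vector observations alone leave $u_i$ with covariance
$\frac S{1+S}\mathbf I/d_0$. Each scalar observation subtracts from this a positive semidefinite
matrix of rank at most one and norm at most $1/d_0$. Hence
\begin{align}
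P\preceq\mathbf I/d_0,\qquad\tr P\ge\frac{200}{201}-\frac Q{d_0}.
\end{align}
Since $\E\norm{\hat u}^2\le\sum_j\E\norm{u_j}^2\le H$, each of the variables
\begin{align}
\ip{\hat u}w,\qquad\norm w^2-\tr P,\qquad\ip w{\rho(y_i)},\qquad z_j\ (j>i),\qquad
\norm{u_j}^2-\E\norm{u_j}^2\ (j\in[H])
\end{align}
has second moment at most $2H/d_0$. Here a variable is set to zero if its query does not occur.
Over the whole run there are at most $(Q+1)(2H+3)$ such variables. By Chebyshev's inequality we
can fix $d_0\ge10^3Q$, independently of the algorithm and the environment, so that with
probability at least $3/4$ the draw is regular and all these variables have modulus at most
$10^{-3}$. On this event, at every query,
\begin{align}
\norm{\hat u}^2=\norm{u_i}^2-\norm w^2-2\ip{\hat u}w\le\frac1{201}+5\cdot10^{-3}\le10^{-2}.
\end{align}
Thus $|z_i|\le\norm{\hat u}+10^{-3}<1/8$, and also $|z_j|<1/8$ for $j>i$. By induction over the
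calls, the true run agrees with the truncated run for as long as the latter lasts.

\noindent\textbf{Counting the stages.}
Work on the above event. If stage $H$ has not ended when the output is chosen, then $|z_H|<1/8$
at the output. By \eqref{eq:large}, $\norm{\nabla F(\hat\X)}^2\ge g^2/64=c_0\varepsilon$, where
$c_0=1/(25600\ell)$.

Otherwise all stages have ended. Let $I_i$ be the smallest interval of rounds that contains the
calls of stage $i$. When a stage ends, every term in \eqref{eq:S} is below $200$, so
$k_m/(\omega_m^2\bar\sigma^2)>1/400$ for every $m$. It follows that
\begin{align}
\hat V(I_i)\le g^2\sum_{m=1}^M\frac{\omega_m^2\bar\sigma^2}{k_m}\le2g^2S\le400g^2\le\varepsilon.
\end{align}
In particular, every stage contains calls of clients $1$ and $2$. Calls within a round are
ordered by client, so no round contains two entire stages. Hence $I_i$ and $I_{i+3}$ are
disjoint, and $\hat N(\varepsilon)\ge H/3\ge L\Delta/\varepsilon$.

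\section{Proof for Theorem~\ref{th:minimax}}\label{ap:minimax}
By \eqref{eq:delta}, $\alpha_m/\delta\ge4b$ for every $m$.

\noindent\textbf{Upper bound.}
Take $N$, intervals $I_t$ and vectors $\boldsymbol\pi^{(r)}$ that attain \eqref{eq:bench}. Draw
the sets $\mathcal S_r$ independently with these marginals, and use the $I_t$ as epochs. Since
$V(I_t)\le\delta$, we have $\bar n_m(I_t)\ge\alpha_m/\delta\ge4b$. On the event \eqref{eq:conc},
it follows that $n_m(I_t)\ge\bar n_m(I_t)/4$ and so $\max_t\hat V(I_t)\le4\Es$. Output a uniform
element of $\X_0,\dots,\X_{N-1}$ if this last inequality holds, and $\X_0$ otherwise. By
Lemmas~\ref{le:descent} and~\ref{le:conc}, the error is at most
$2L\Delta/N+4\Es+2L\Delta/(4R)\le7\Es$.

\noindent\textbf{Lower bound.}
Run any algorithm on the instance of Lemma~\ref{le:hard} with $\varepsilon=\Es/4$. With
probability at least $1/2$, both the conclusion of that lemma and \eqref{eq:conc} hold. On this
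event, an interval with $\hat V(I)\le\varepsilon$ has $n_m(I)\ge4b$ for every $m$. Hence
$\bar n_m(I)\ge(n_m(I)-b)/2\ge n_m(I)/3$. The conditional selection probabilities lie in
$\mathcal P$, so $V(I)\le3\varepsilon$.

If $\hat N(\varepsilon)\ge L\Delta/\varepsilon$, then \eqref{eq:bench} would give
$\Es\le3\varepsilon<\Es$. Therefore, on this event, the instance is admissible and
$\norm{\nabla F(\hat\X)}^2\ge c_0\varepsilon$. Averaging over the instance gives
$\err(\mathcal A,e)\ge c_0\Es/8$.

\section{Proof for Theorem~\ref{th:lower}}\label{ap:lower}
\noindent\textbf{Parameters.}
Let $k\ge1$ be the largest integer with $k^{2^{k+1}}\le M/K$. By maximality,
$\log_2(4M/K)\le2+2^{k+2}\log_2(k+1)\le2^{2k+2}$, so $\lambda\le4k$. Put $\gamma=k^2$ and
$s_j=\gamma^{2^{k-j}-1}$ for $0\le j\le k$. Then
\begin{align}
s_k=1,\qquad s_{j-1}=\gamma s_j^2,\qquad Ks_0\le M.
\end{align}
Let $t_m=\lceil\alpha_m/\alpha\rceil$, so that $\alpha/2\le\alpha_m/t_m\le\alpha$. We say that
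client $m$ has \textit{speed} $s$ in round $r$ if $T_m^{(r)}=t_ms$, and we call $n_m(I)/t_m$ its
\textit{normalized work}. Let $T_{\max}=\gamma\lceil M/K\rceil^2\max_mt_m$. For a large integer
$W$, set
\begin{align}
\varepsilon=\frac{\alpha K}{6kW},\qquad
U=\left\lfloor\frac{L\Delta}{8\varepsilon}\right\rfloor,\qquad R=3kWU.
\end{align}
As $W\to\infty$ we have $R=\Theta(W^2)$, $\varepsilon=\Theta(1/W)$ and
$\delta=\Theta(1/\log W)$. So we may assume that $16\varepsilon\le\delta$, and hence
$U\ge L\Delta/(16\varepsilon)$.

\noindent\textbf{A random environment.}
All links are perfect. The horizon consists of $U$ independent segments. In each segment,
$A_0=[Ks_0]$, and $A_j$ is a uniformly random subset of $A_{j-1}$ of size $Ks_j$ for
$j=1,\dots,k$. The segment consists of cycles $j=1,\dots,k$, and cycle $j$ has three parts of $W$
rounds each.
\begin{enumerate}
\item Clients in $A_{j-1}$ have speed $s_{j-1}$, and the others have speed $1$.
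\item All clients have speed $1$.
\item Clients in $A_j$ have speed $1$, and the others have speed $\gamma\lceil M/K\rceil^2$.
\end{enumerate}

\noindent\textbf{The clairvoyant benchmark.}
In part 1 of cycle $j$, select each member of $A_j$ with probability $1/s_j$. Each then has
planned normalized work $Ws_{j-1}/s_j=\gamma Ws_j$. Together they contribute at most
$\alpha K/(\gamma W)$ to the variance. In part 3, select each other client with probability
$K/M$. Each has planned normalized work at least $\gamma WM/K$, so together they also contribute
at most $\alpha K/(\gamma W)$. Each of the $kU$ cycles therefore has
$V\le2\alpha K/(\gamma W)=12\varepsilon/k$. For every realization of the environment,
\begin{align}
\Es(e)\le\max\left\{\frac{L\Delta}{kU},\frac{12\varepsilon}k\right\}
\le\frac{16\varepsilon}k\le\delta.
\label{eq:off}
\end{align}

\noindent\textbf{The causal record.}
Draw the instance of Lemma~\ref{le:hard} independently of the environment. Run an algorithm
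$\mathcal A$ that sees at most $W$ rounds ahead, and fix a segment. During part 1 of cycle $j$,
the algorithm has not yet seen part 3 of that cycle. Given $A_{j-1}$ and everything it has seen,
$A_k$ is a uniform $K$-subset of $A_{j-1}$. Each selected client thus lies in $A_k$ with
probability at most $1/s_{j-1}$, in which case it has speed $s_{j-1}$. In parts 2 and 3, all
members of $A_k$ have speed $1$. So the total normalized work of $A_k$ has expectation at most
$K$ in every round, and at most $3kKW$ over the segment.

If $\hat V(I)\le\varepsilon$, the Cauchy--Schwarz inequality gives
\begin{align}
\varepsilon\ge\frac\alpha2\sum_{m\in A_k}\frac{t_m}{n_m(I)}
\ge\frac{\alpha K^2}{2\sum_{m\in A_k}n_m(I)/t_m}.
\end{align}
The normalized work of $A_k$ in $I$ is then at least $\alpha K^2/(2\varepsilon)=3kKW$. Hence the
largest number of disjoint such intervals inside the segment has expectation at most one. Among
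any disjoint intervals, at most $U$ cross a boundary between segments. It follows that
$\E\hat N(\varepsilon)\le2U$. Since $L\Delta/\varepsilon\ge8U$, Markov's inequality gives
$\Pr(\hat N(\varepsilon)\ge L\Delta/\varepsilon)\le1/4$.

Lemma~\ref{le:hard} applies conditionally on each environment. So with probability at least
$1/2$, the instance is admissible and $\norm{\nabla F(\hat\X)}^2\ge c_0\varepsilon$. Some
realization $e$ therefore satisfies, by \eqref{eq:off},
\begin{align}
\err(\mathcal A,e)\ge\frac{c_0\varepsilon}2\ge\frac{c_0k}{32}\Es(e)
\ge\frac{c_0}{128}\lambda\,\Es(e).
\end{align}

\section{Proof of Lemma~\ref{le:root}}\label{ap:root}
Let $I_1,I_2,\dots$ be the intervals in order of time. Let $\Phi_i$ be the value of $\Phi$ at the
end of $I_i$, and put $\phi_i=\Phi_i/(3\varepsilon)$. For the interval $I_i$ under discussion,
let $\boldsymbol\pi^{\star(r)}$ attain $V(I_i)$, and write
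$n_m^\star=\sum_{r\in I_i}\pi_m^{\star(r)}v_m^{(r)}$. Then
$\sum_m\alpha_m/n_m^\star\le\varepsilon$. Within an epoch, each $x_m$ is nondecreasing.

\noindent\textbf{The first interval.}
At the end of $I_1$, the uniform part of the sampler gives
\begin{align}
x_m\ge\frac K{2M}\sum_{r\in I_1}v_m^{(r)}\ge\frac K{2M}n_m^\star
\ge\frac{K\alpha_m}{2M\delta}\ge2b\ge T_{\max}.
\end{align}
In particular $\Phi_1\le2M\varepsilon/K$, so $\phi_1\le M/K$.

\noindent\textbf{Later intervals.}
Let $i\ge2$ and $r\in I_i$. Write $x_m$ for the planned work before round $r$, and $x_m'$ for its
value at the end of $I_i$. In round $r$, the planned work of each $m\in\mathcal G_r$ grows by at
least $v_m^{(r)}/2$, and $v_m^{(r)}\le x_m$. So $\Phi$ decreases in this round by at least
\begin{align}
\sum_{m\in\mathcal G_r}\frac{\alpha_mv_m^{(r)}/2}{x_m(x_m+v_m^{(r)}/2)}
\ge\frac13\sum_{m\in\mathcal G_r}\frac{\alpha_mv_m^{(r)}}{x_m^2}
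\ge\frac13\sum_{m=1}^M\pi_m^{\star(r)}\frac{\alpha_mv_m^{(r)}}{(x_m')^2}.
\end{align}
The last step uses that $\mathcal G_r$ holds the $K$ largest indices, and that $x_m\le x_m'$.
Summing over $r\in I_i$ and applying the Cauchy--Schwarz inequality,
\begin{align}
\Phi_{i-1}-\Phi_i\ge\frac13\sum_{m=1}^M\frac{\alpha_mn_m^\star}{(x_m')^2}
\ge\frac{\left(\sum_m\alpha_m/x_m'\right)^2}{3\sum_m\alpha_m/n_m^\star}
\ge\frac{\Phi_i^2}{3\varepsilon}.
\end{align}
Equivalently,
\begin{align}
\phi_i+\phi_i^2\le\phi_{i-1}.
\label{eq:rec}
\end{align}

\noindent\textbf{Solving the recursion.}
By \eqref{eq:rec}, $\phi_i\le\sqrt{\phi_{i-1}}$, so
$\phi_{\lambda+1}\le(M/K)^{2^{-\lambda}}\le2$. For $i\ge\lambda+2$, \eqref{eq:rec} then gives
$\phi_i\le1$ and
\begin{align}
\frac1{\phi_i}-\frac1{\phi_{i-1}}\ge\frac1{\phi_i}-\frac1{\phi_i(1+\phi_i)}
=\frac1{1+\phi_i}\ge\frac12.
\end{align}
Hence $\phi_{\lambda+k}\le2/k$, which is the claim.

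\section{Proof for Theorem~\ref{th:upper}}\label{ap:upper}
Let $j_\star$ be the first phase that is not completed within $R$ rounds. It is determined by the
environment.

\noindent\textbf{Error of the last completed phase.}
Suppose that $j_\star\ge1$. At the end of an epoch $I$ of phase $j_\star-1$ we have
$\bar n_m(I)\ge x_m\ge\alpha_m/\delta\ge4b$. On the event \eqref{eq:conc}, this gives
$n_m(I)\ge x_m/4$ and $\hat V(I)\le4\varepsilon_{j_\star-1}$. The record is independent of the
gradient samples, so Lemmas~\ref{le:descent} and~\ref{le:conc} yield
\begin{align}
\E\norm{\nabla F(\hat\X)}^2\le12L\Delta2^{-j_\star}+\frac{L\Delta}{2R}.
\label{eq:phase}
\end{align}
This also holds if $j_\star=0$, when the output is $\X_0$.

\noindent\textbf{Number of completed phases.}
Suppose there are $N'\ge1$ disjoint intervals with $V(I)\le\varepsilon\le\delta$. Assign each to
the epoch that contains its first round. An epoch of phase $j$, finished or not, is assigned at
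most $\lambda+k$ intervals, where $k=\lceil6\varepsilon/\varepsilon_j\rceil$. Otherwise the first
$\lambda+k$ of them would lie inside the epoch, and by Lemma~\ref{le:root} the epoch would have
ended before the next one began. Since $\varepsilon\le\delta$, we have
$\lambda+k\le8\lambda+6\varepsilon2^j/(L\Delta)$. Summing over all epochs,
\begin{align}
N'\le\sum_{j=0}^{j_\star}2^j\left(8\lambda+\frac{6\varepsilon2^j}{L\Delta}\right)
\le16\lambda2^{j_\star}+\frac{8\varepsilon4^{j_\star}}{L\Delta}.
\end{align}
One of the last two terms is at least $N'/2$, and therefore
\begin{align}
L\Delta2^{-j_\star}\le\max\left\{\frac{32\lambda L\Delta}{N'},\
4\sqrt{\frac{L\Delta\varepsilon}{N'}}\right\}.
\label{eq:count}
\end{align}

\noindent\textbf{Merging intervals.}
Fix $N$ with $V_N<\infty$, and let $h=\lceil V_N/\delta\rceil\le1+V_N/\delta$. If $N<h$, the
expression in braces in \eqref{eq:main} is at least $L\Delta$, and \eqref{eq:phase} suffices.

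Otherwise take intervals that attain $V_N$, and split them into
$N'=\lfloor N/h\rfloor\ge N/(2h)$ groups of $h$ consecutive intervals, discarding any remainder.
For positive numbers $w_1,\dots,w_h$ we have $1/\sum_tw_t\le h^{-2}\sum_t1/w_t$. Applied to each
client, this shows that the smallest interval containing a group has $V\le V_N/h\le\delta$. Now
use \eqref{eq:count} with $\varepsilon=V_N/h$ in \eqref{eq:phase}. Together with $N\le R$, this
proves \eqref{eq:main}.

Finally, suppose that $\Es\le\delta$, and let $N$ attain \eqref{eq:bench}. The expression in
braces in \eqref{eq:main} is then at most $\Es+2\lambda\Es$.

\end{document}
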